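# Noise Removal at Minimal Smoothness: Exact Minimax Constants for Bounded Images in Unknown, Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chambolle, DeVore, Lee, and Lucier considered images in $B^\alpha_q(L_q(I))$, $1/q=\alpha/2+1/2$, whose $M$ pixels carry Gaussian noise. They bounded the mean square error of wavelet shrinkage by a multiple of $(\log M/M)^{\alpha/(\alpha+1)}$. We find the best asymptotic constant in this bound, over all estimators, for non-Gaussian noise. The images take values in $[0,1]$ and lie in a ball of this Besov space with $0<\alpha<1$ (Haar or Gagliardo seminorm), or in a ball of $BV(I)$ with $\alpha=1$. The noisy pixels are independent and unbiased, with bounded variance and with positive densities that satisfy a regularity condition.

The constant is the value of a variational problem involving the Kullback–Leibler divergence. It can exceed by an arbitrarily large factor the constant predicted by the variance or by the Fisher information. A single wavelet algorithm attains it in all these cases, given only an upper bound for the variance. For the Haar seminorm the constant is an upper limit as $M\to\infty$; in the other two cases it is a limit.

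## 1. Introduction

We have two goals. One is to determine the smallest error with which non-Gaussian noise can be removed from an image of minimal smoothness. The other is to reach that error without knowing the law of the noise or the smoothness of the image.

An image is a function $F:I\to[0,1]$ on the unit square $I$. We divide $I$ into $M=4^m$ pixels, let $p_j$ be the average of $F$ over the $j$th pixel, and write $f_m$ for the resulting step function. We observe independent variables $\bar p_j$ with laws $P_{p_j}$, where $P_u$ has mean $u$ and variance at most $\sigma_0^2$. Throughout, $\|\cdot\|$ is the $L_2$ norm and
$$q:=\frac{2}{\alpha+1},\qquad \vartheta:=\frac{\alpha}{\alpha+1}=1-\frac q2,\qquad \lambda:=\Big(\frac{\log M}{M}\Big)^{1/2}.$$

The main result of Chambolle, DeVore, Lee, and Lucier [6, Section 8] concerns $P_u=N(u,\sigma_0^2)$. For large $M$ and $\sigma_0\le\|F\|_{B^\alpha_q(L_q(I))}$, it shows that wavelet shrinkage satisfies
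$$E\|f_m-\tilde f_m\|^2\le 2\Big(\frac{\sigma_0^2}{M}\Big)^{\vartheta}\|F\|^q_{B^\alpha_q(L_q(I))}\big[(2\vartheta\log M)^{\vartheta}+1\big].\tag{1}$$
Here the Besov norm is the $\ell_q$ norm of the wavelet coefficients. For bounded images, $\|F-f_m\|^2$ is of lower order. Donoho and Johnstone [9], [10] found the exact asymptotics for Gaussian noise and sequence norms: the leading factor $2$ can be replaced by $1+o(1)$, and by nothing smaller.

We measure smoothness by any one of three energies. The first is the sequence norm of [6] for the Haar coefficients $c_{Q,\psi}$, with the mean omitted.

- **(H)** $\mathcal E(F):=\sum_{Q\subset I}\sum_\psi|c_{Q,\psi}|^q$, with $0<\alpha<1$.
- **(G)** $\mathcal E(F):=\int_I\int_I|F(x)-F(y)|^q|x-y|^{q-4}\,dx\,dy$, with $0<\alpha<1$.
- **(V)** $\mathcal E(F)$ is the isotropic total variation of $F$ in the interior of $I$, with $\alpha=q=1$.

The first two define $B^\alpha_q(L_q(I))$. The third defines $BV(I)$, which is larger than the space $B^1_1(L_1(I))$ covered by (1). The minimax error is
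$$\mathcal R_m:=\inf_{\hat f}\sup_{F\in\mathcal F}E\|F-\hat f\|^2,\qquad \mathcal F:=\{F:I\to[0,1]\mid \mathcal E(F)\le R^q\}.$$

For functions on the plane, define $\mathcal E$ by the same formulas with $\mathbb R^2$ in place of $I$. Let $K(v,u):=\mathrm{KL}(P_v,P_u)$ be the Kullback–Leibler divergence, and put
$$\gamma:=\sup_{u,\phi}\ \frac{\|\phi\|^2}{\mathcal E(\phi)\,\big(\int_{\mathbb R^2}K(u+\phi(x),u)\,dx\big)^{\vartheta}}.\tag{2}$$
The supremum is over $u\in[0,1]$ and nonzero, compactly supported $\phi$ with $0\le u+\phi\le1$ and $\mathcal E(\phi)<\infty$.

**Theorem.** *Let the noise satisfy conditions (N1) and (N2) of Section 3, let $R>0$, and let $\mathcal E$ be given by (H), (G), or (V). Then $0<\gamma<\infty$ and*
$$\limsup_{m\to\infty}\ \Big(\frac{M}{\vartheta\log M}\Big)^{\vartheta}\mathcal R_m=\gamma R^q.\tag{3}$$
*In cases (G) and (V) the upper limit is a limit. The estimator $\tilde f$ of Section 4 depends only on the data and on $\sigma_0$, and in every case*
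$$\sup_{F\in\mathcal F}E\|F-\tilde f\|^2\le(1+o(1))\,\gamma R^q\Big(\frac{\vartheta\log M}{M}\Big)^{\vartheta}.\tag{4}$$

The conditions allow Gaussian noise, Laplace noise, Student noise of finite variance, and photon counts with a positive dark current. In case (V) the variational problem can be solved, and
$$\mathcal R_m\sim\frac{R\,\sigma_*}{2\sqrt\pi}\Big(\frac{\log M}{M}\Big)^{1/2},\qquad \sigma_*^2:=\sup_{u\ne v}\frac{(v-u)^2}{2K(v,u)}.\tag{5}$$

Unlike (1), the Theorem is asymptotic, and the $o(1)$ depends on the noise and on the class. It does not cover $\alpha>1$. The range $\alpha<1$ is the one that [6] identifies for images with edges, and it contains the estimated smoothness of all 24 photographs studied there.

Earlier work on non-Gaussian noise is of two kinds. For smoother functions, one reduces the problem to a Gaussian one, whose noise level is set by the variance or the Fisher information; see Averkamp and Houdré [3], Brown, Cai, and Zhou [4], and Grama and Nussbaum [11]. For general classes, one obtains rates up to constants from metric entropy; see Li and Neykov [17]. Thresholding rates on spaces as large as $BV$ follow from [7] and [8].

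To our knowledge, no exact constant was known at minimal smoothness for non-Gaussian noise. Section 7 shows that the Gaussian reduction can give the wrong one. The hardest images may consist of spots of fixed contrast, each covering about $\log M$ pixels, and finding such spots is a problem of large deviations. Kabluchko and Wang [15] describe a related effect for scan statistics, and Arias-Castro et al. [2] study scanning under unknown noise.

Our algorithm draws on block thresholding [12], likelihood ratio tests for histograms [13], the false discovery rate thresholds of Abramovich et al. [1], and truncated means in the spirit of Catoni [5]. The analysis uses concentration compactness [18], [14] and, in case (V), a separation of scales by grey level suggested by Ledoux [16]. The lower bound adapts the sparse priors of [9].

Sections 2 and 3 collect the facts we need about images and noise. Section 4 defines the algorithm. Section 5 proves (4), Section 6 proves the matching lower bound, and Section 7 gives examples. Two lemmas are proved in the Appendices.

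## 2. Haar Wavelets and Smoothness Classes

Squares are half-open, and $\ell(Q)$ is the side of $Q$. Each dyadic square $Q$ carries three Haar functions $\psi_Q$, with values $\pm1/\ell(Q)$ on $Q$. We write $c_Q\in\mathbb R^3$ for the three coefficients and $|c_Q|$ for their Euclidean norm. Images are extended by zero, and $|c_Q|\le\ell(Q)$. Constants $C$ may depend on $\alpha$, $R$, and the noise, but not on $F\in\mathcal F$ or on $m$.

For an integer $D\ge1$, the *window* $W_D(Q)$ is the square concentric with $Q$ of side $(2^{D+1}+1)\ell(Q)$. Its *cells* are the dyadic squares of side $2^{-D}\ell(Q)$ that it contains. Two dyadic squares are *$D$-close* if their windows $W_D$ meet and the ratio of their sides lies in $[4^{-D},4^D]$. This relation is symmetric and persists when $D$ increases.

The *block* $B_D(Q)$ is the set of squares that are $D$-close to $Q$. It has at most $C^D$ elements. A family is *$D$-separated* if no two distinct members are $D$-close.

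For $F\in\mathcal F$, and for every translate of $F$,
$$\#\{Q:|c_Q|>s\}\le Cs^{-q},\qquad s>0.\tag{6}$$

In case (V), the extension has variation at most $R+4$. Then (6) is the theorem of Cohen, DeVore, Petrushev, and Xu [8] that at most $C|g|_{BV(\mathbb R^2)}/s$ Haar coefficients of a function $g$ exceed $s$ in absolute value.

In case (G), the extension has energy at most $R^q+C$, because $\operatorname{dist}(x,\partial I)^{q-2}$ is integrable on $I$. Jensen's inequality gives
$$|c_Q|^q\le C\ell(Q)^{q-4}\int_Q\int_Q|F(x)-F(y)|^q\,dx\,dy.$$
The sum of $\ell(Q)^{q-4}$ over the squares containing $x$ and $y$ is at most $C|x-y|^{q-4}$, so $\sum|c_Q|^q\le C$. Case (H) reduces to (G) by the classical equivalence of the Haar and Besov norms for $0<\alpha<1/q$; see [6, Section 2].

Summing (6) over dyadic ranges of $s$ gives
$$\sum_{|c_Q|\le s}|c_Q|^p\le C_ps^{p-q}\quad(p>q),\qquad \sum_{|c_Q|>s}|c_Q|^{1/2}\le Cs^{1/2-q}.\tag{7}$$

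We also need to count local oscillations. Fix $p\in(q,2)$ and put $\nu:=1/p-1/2$. Let $a_r(Q)$ be the $\ell_p$ norm of the numbers $|c_{Q'}|$ over the dyadic $Q'\subset Q$ of side $2^{-r}\ell(Q)$. Let $E_r$ denote averaging over these squares, and set
$$\omega(Q):=\sum_{r\ge0}2^{-\nu r}a_r(Q).$$

**Lemma 1.** *For $F\in\mathcal F$, $r\ge0$, $n\ge1$, and $s>0$,*
$$\int_Q|F-E_rF|\le2^{-\nu r}\ell(Q)\omega(Q),\qquad \#\{Q:\omega(Q)>s\}\le Cs^{-q},\tag{8}$$
$$\#\Big\{Q:\ W_n(Q)\subset I,\ \inf_u\int_{W_n(Q)}|F-u|>s\,\ell(Q)\Big\}\le C^ns^{-q}.\tag{9}$$

*Proof.* The Haar terms of $Q'$ have $L_1$ norm at most $\ell(Q')|c_{Q'}|$. By Hölder's inequality, those at depth $i$ below $Q$ contribute at most $\ell(Q)2^{-2\nu i}a_i(Q)$. Summing over $i\ge r$ proves the first inequality.

Next, split the coefficients according to whether $|c_Q|\le s$ or $|c_Q|>s$, so that $\omega\le\omega'+\omega''$. Minkowski's inequality and (7) give $\sum\omega'(Q)^p\le Cs^{p-q}$. Subadditivity of the square root gives $\sum\omega''(Q)^{1/2}\le Cs^{1/2-q}$. This proves (8), for translates of $F$ as well.

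For (9), let $w$ be the side of $W_n(Q)$, and let $\ell'$ be the power of two in $[2w,4w)$. Translate $F$ and the window by a vector chosen uniformly from $[0,4]^2$. With probability at least $1/4$, the window falls inside one dyadic square $Q'$ of side $\ell'$. If $Q$ is counted in (9), the translate then has $\omega(Q')>2^{-n-4}s$. Each $Q'$ arises from at most $4^{n+4}$ squares $Q$. Taking expectations in (8) proves (9). ∎

Call a dyadic square $z$ *$\Lambda$-regular* if $\omega(Q)\le8^r\Lambda\lambda$ whenever $r\ge1$, $Q\subset W_r(z)$, and $\ell(Q)=\ell(z)$. Since $q\ge1$, (8) gives
$$\#\{z\text{ not }\Lambda\text{-regular}\}\le C\sum_{r\ge1}4^r(8^r\Lambda\lambda)^{-q}\le C(\Lambda\lambda)^{-q}.\tag{10}$$

## 3. Noise Models and the Variational Problem

We assume that the laws $P_u$, $0\le u\le1$, have positive densities $\pi_u$ with respect to a measure $\mu$ on $\mathbb R$, and that the following hold.

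**(N1)** $P_u$ has mean $u$ and variance at most $\sigma_0^2$.

**(N2)** $\log\pi_v(y)-\log\pi_u(y)=\int_u^v\dot l_w(y)\,dw$ for a jointly measurable function $\dot l$. For each $u$ and $\mu$-almost every $y$, $\dot l_w(y)\to\dot l_u(y)$ as $w\to u$. Moreover $|\dot l_w|\le H$, where $\int(1+H^2)\sup_u\pi_u\,d\mu<\infty$.

Put $\sigma_1:=(1+\sigma_0^2)^{1/2}$. Let $\mathcal A_n$ be the partition of $\mathbb R$ into the dyadic intervals of length $2^{-n}$ in $[-2^n,2^n)$ and the two remaining half-lines. Given such a partition, $\Pi_u$ is the vector of $P_u$-probabilities of its atoms.

By (N2), $\Pi_u$ is continuously differentiable in $u$, with $\Pi'_u(a)=\int_a\dot l_u\pi_u\,d\mu$. Hence $\|\Pi_v-\Pi_u\|_1\le C|v-u|$, uniformly in the partition. Each entry of $\Pi_u$ is either identically zero or bounded away from zero.

For probability vectors we use Pinsker's inequality $\|\rho-\rho'\|_1^2\le2\,\mathrm{KL}(\rho,\rho')$ and Taylor's formula
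$$\mathrm{KL}(\rho,\rho')=\sum_a(\rho_a-\rho'_a)^2\int_0^1\frac{(1-t)\,dt}{t\rho_a+(1-t)\rho'_a}.\tag{11}$$

**Lemma 2.** *The function $\kappa(v,u):=K(v,u)/(v-u)^2$ extends to a positive continuous function on $[0,1]^2$, and $2\kappa(u,u)$ is the Fisher information $\mathcal I(u):=\int\dot l_u^2\,dP_u$. The functions $\kappa_n$ defined in the same way from the vectors $\Pi_u$ on $\mathcal A_n$ increase uniformly to $\kappa$.*

*Proof.* For $v\ne u$,
$$\kappa(v,u)=\int\Big(\frac{\log\pi_v-\log\pi_u}{v-u}\Big)^2\int_0^1t\,\pi_v^t\pi_u^{1-t}\,dt\,d\mu.$$
Dominated convergence gives continuity and the value on the diagonal. By Cauchy–Schwarz,
$$|v-u|=\Big|\int y(\pi_v-\pi_u)\,d\mu\Big|\le2\sigma_1\|\sqrt{\pi_v}-\sqrt{\pi_u}\|_{L_2(\mu)}\le2\sigma_1K(v,u)^{1/2},$$
so $\kappa>0$.

The functions $\kappa_n$ are continuous by (11). Off the diagonal they increase to $\kappa$, because the partitions are nested and generate the Borel sets. On the diagonal, $2\kappa_n(u,u)=E_u\big(E_u[\dot l_u\mid\mathcal A_n]^2\big)$ increases to $\mathcal I(u)$ by martingale convergence. Dini's theorem completes the proof. ∎

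Let $C_{\mathcal E}$ be the best constant in $\|\phi\|^q\le C_{\mathcal E}\mathcal E(\phi)$ for compactly supported $\phi\in L_2(\mathbb R^2)$. It equals $1$ in case (H). It is finite in case (G) by the fractional Sobolev inequality, and it equals $1/(2\sqrt\pi)$ in case (V) by the isoperimetric inequality. Bounded functions suffice to compute it: use one Haar function in the first case and truncation in the others.

With $\sigma_{\mathcal I}^2:=\max_u1/\mathcal I(u)$, we have
$$C_{\mathcal E}(2\sigma_{\mathcal I}^2)^\vartheta\le\gamma\le C_{\mathcal E}(2\sigma_*^2)^\vartheta.\tag{12}$$
The upper bound follows from $\kappa\ge1/(2\sigma_*^2)$. For the lower bound, insert $h\phi$ in (2) with $\phi$ bounded and $0<u<1$, let $h\to0$, and use the continuity of $\kappa$. In particular, $0<\gamma<\infty$.

## 4. The Noise Removal Algorithm

Put $n:=\lceil\log\log m\rceil$. Then $n\to\infty$, while $C^n=m^{o(1)}$ for every fixed $C$. We take $m$ large throughout.

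The *candidates* are the dyadic squares $Q\subset I$ with $\ell(Q)\ge\lambda/n$. Their cells, and the squares of their blocks $B_n(Q)$, are larger than pixels. A candidate is *tested* if $W_n(Q)\subset I$. There are at most $M$ tested candidates and at most $C^n/\lambda$ untested ones.

**Step 1: Compare histograms.** For a union $S$ of pixels, let $\hat\Pi_S$ be the empirical distribution on $\mathcal A_n$ of the observations in $S$. For a probability vector $\rho$, define
$$\rho^+_a:=(1-1/n)\rho_a+\beta,\qquad \beta:=1/(n\,\#\mathcal A_n).$$
For each tested $Q$, with $W=W_n(Q)$, compute
$$T_Q:=\sum_{\text{cells }S\text{ of }W}M|S|\ \mathrm{KL}(\hat\Pi_S^+,\hat\Pi_W^+).\tag{13}$$

**Step 2: Select blocks.** Put $t_k:=(1+4/n)\log(M/k)$ and $t_0:=\infty$. Let $\hat k$ be the largest integer $k\in[0,M^{1-1/n}]$ such that at least $k$ of the $T_Q$ are $\ge t_k$. *Select* the tested squares with $T_Q\ge t_{\hat k}$, and all untested candidates. *Mark* each dyadic square in $I$ that is $n$-close to a selected square.

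**Step 3: Shrink.** Let $[y]_t$ be $y$ truncated to $[-t,t]$, so that $s_t(y):=y-[y]_t$ is the usual shrinkage operator. For $\ell(Q)>2^{-m}$, write $\psi_Q(j)$ for the value of $\psi_Q$ on pixel $j$, and set
$$\bar c_{Q,\psi}:=\frac1M\sum_j\psi_Q(j)\bar p_j,\qquad \check c_{Q,\psi}:=\frac1M\sum_j\psi_Q(j)[\bar p_j]_{\sigma_1\ell(Q)/\lambda}.$$
Let $a_{Q,\psi}$ equal $\bar c_{Q,\psi}$ if $Q$ is marked and $0$ otherwise. Put
$$\tilde c_{Q,\psi}:=a_{Q,\psi}+s_{5\sigma_1\lambda}(\check c_{Q,\psi}-a_{Q,\psi}).\tag{14}$$
Thus $\tilde c$ is the point of $[\check c-5\sigma_1\lambda,\check c+5\sigma_1\lambda]$ nearest to $a$. The estimate $\tilde f$ is the mean of the data plus $\sum\tilde c_{Q,\psi}\psi_Q$, truncated to $[0,1]$.

Since $|s_t(y)|\le y^2/(4t)$, the bias of $\check c_{Q,\psi}$ is at most $\sigma_1\lambda/4$. Its summands are bounded by $\sigma_1/(M\lambda)$, and its variance is at most $\sigma_1^2/M$. By Bernstein's inequality, it differs from its mean by more than $(\sqrt6+2)\sigma_1\lambda$ with probability at most $2M^{-3}$. Hence, outside an event of probability $2M^{-2}$, every interval in Step 3 contains the true coefficient, and
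$$|\tilde c_{Q,\psi}-c_{Q,\psi}|\le\min\big(|a_{Q,\psi}-c_{Q,\psi}|,\,10\sigma_1\lambda\big).\tag{15}$$
This also holds for $\ell(Q)\le2^{-m}$, where we set $\tilde c=a=0$.

Let $\bar\Pi_S:=E\hat\Pi_S$, and let $\tau_Q$ be (13) with $\bar\Pi$ in place of $\hat\Pi$. Call a tested square *quiet* if $\tau_Q\le\frac12\beta^2n^{-3}\log M$, and *active* otherwise. The following bounds are proved in Appendix I.

**Lemma 3.** *For large $m$, every quiet $Q$ satisfies*
$$P(T_Q\ge t_k)\le\frac{k}{m^2M},\qquad1\le k\le M^{1-1/n}.$$
*Every tested $Q$ with $\tau_Q>0$ satisfies $P\big(T_Q\le(1-1/n)\tau_Q\big)\le C^n/\tau_Q$.*

## 5. Error of Noise Removal

We first show that the marked coefficients contribute $o(\lambda^{2-q})$ to the error. The constant $\gamma$ then comes from the unmarked ones. All estimates are uniform over $F\in\mathcal F$.

**Marked coefficients.** For each cell $S$ of $W$ and each $u\in[0,1]$,
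$$\|\bar\Pi_S-\bar\Pi_W\|_1\le C|S|^{-1}\int_W|F-u|.$$
By (11), an active square therefore satisfies $\inf_u\int_W|F-u|>C^{-n}\lambda\ell(Q)$. By (9), there are at most $N_1:=\lceil C^n\lambda^{-q}\rceil$ active squares, where we take $C\ge1$. Since $q<2$, we have $2N_1\le M^{1-1/n}$ for large $m$.

Let $X_k$ be the number of quiet squares with $T_Q\ge t_k$. Lemma 3 gives $EX_k\le k/m^2$. The tested squares split into $G\le C^nm$ families, each with disjoint windows and hence with independent statistics. A sum of independent indicators with mean $x$ is at least $r$ with probability at most $x^r/r!$. Taking $r=\lceil k/(2G)\rceil$ gives
$$P(X_k\ge k/2)\le G\,(2eG/m^2)^r\le G\,2^{-k/(2G)}.$$
If $\hat k=k>2N_1$, then $X_k\ge k/2$. Thus $P(\hat k>2N_1)\le M^{-2}$ for large $m$.

The loss never exceeds $1$, so we may restrict attention to the event on which (15) holds and $\hat k\le2N_1$. On this event, at most $X_{2N_1}$ quiet squares are selected. By (15), their blocks contribute at most $C^n\lambda^2N_1/m^2$ to the expected error.

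The blocks of the active and untested candidates form a deterministic set. It has at most $C^n\lambda^{-q}$ squares, since $q\ge1$. Each $\bar c_{Q,\psi}$ is unbiased with variance at most $\sigma_0^2/M$, so the marked squares in this set contribute at most $C^n\lambda^{-q}/M$.

Both contributions are $o(\lambda^{2-q})$. So is the error in the mean of the image.

**Energy near a square.** We next bound what the tests can miss. Let $Z$ be a finite $D$-separated family whose windows $W_D(z)$ lie in $I$. We assign to each $z\in Z$ a share $e_z$ of the energy.

In case (H), $e_z$ is the sum of $|c_{Q,\psi}|^q$ over $Q\subset W_D(z)$ with $2^{-D}\le\ell(Q)/\ell(z)\le2^D$.

In case (G), $e_z$ is the part of the double integral where $x,y\in W_D(z)$ and $2^{-D}\le|x-y|/\ell(z)\le2^D$.

In case (V), let $U_z$ be the interval of half-length $D\lambda/\ell(z)$ centered at the mean of $F$ on $z$. Remove from it each $U_{z'}$ for which $z'\in Z$ is larger than $z$ and the two windows meet. Call the remainder $U'_z$, and set
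$$e_z:=\int_{U'_z}\operatorname{Per}\big(\{F>t\};\operatorname{int}W_D(z)\big)\,dt.$$

If the windows of two members of $Z$ meet, their sides differ by a factor greater than $4^D$. In each case, therefore, the sets over which we sum or integrate are disjoint. Using the coarea formula in case (V), we obtain
$$\sum_{z\in Z}e_z\le\mathcal E(F).\tag{16}$$

Fix $0<\epsilon<1/2$. By Lemma 2, choose $n_0$ with $\kappa_{n_0}\ge(1-\epsilon)\kappa$. Using the fixed partition $\mathcal A_{n_0}$, define
$$\tau^D(z):=\sum_{\text{cells }S\text{ of }W_D(z)}M|S|\ \mathrm{KL}(\bar\Pi_S,\bar\Pi_{W_D(z)}).$$
For fixed $D$, uniformly over tested $z$,
$$\tau^D(z)\le(1+o(1))\tau_z.\tag{17}$$

To see this, start from $\tau_z$. Merge atoms into those of $\mathcal A_{n_0}$, discard the cells outside $W_D(z)$, merge the remaining cells, and replace the second argument of KL by the mean of the first arguments. None of these operations increases the sum. The result is $\tau^D(z)$ with every vector $\rho$ replaced by $(1-1/n)\rho+\rho_0/n$, for one probability vector $\rho_0$. By (11), this is at least $(1-1/n)^2(1+1/(n\beta_0))^{-1}\tau^D(z)$, where $\beta_0>0$ is a lower bound for the nonzero entries of the $\Pi_u$ on $\mathcal A_{n_0}$.

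The central estimate is the following lemma, proved in Appendix II.

**Lemma 4.** *Given $D$ and positive $\Lambda,\delta,b,\epsilon'$, there is an integer $D'>D$, independent of $m$ and $F\in\mathcal F$, with this property. Let $Z$ be a finite $D'$-separated family with windows $W_{D'}$ in $I$, and define $e_z$ using $D'$. Suppose that $z\in Z$ is $\Lambda$-regular and*
$$\ell(z)\ge\max(\delta\lambda,2^{D'-m}),\qquad\tau^{D'}(z)\le(1-\epsilon)b\log M.$$
*Then*
$$\sum_{Q\in B_D(z)}|c_Q|^2\le\min\big(2\sigma_*^2b\lambda^2,\ \gamma b^\vartheta\lambda^{2-q}e_z\big)+\epsilon'\lambda^2.\tag{18}$$

**Unmarked coefficients.** By (7), choose $\delta$ so that the squares with $|c_Q|\le\delta\lambda$ satisfy $\sum|c_Q|^2\le\epsilon\lambda^{2-q}$. The other squares in $I$ form a set $\mathcal B$ with $\#\mathcal B\le C_\delta\lambda^{-q}$. They have side at least $\delta\lambda$, so they are candidates for large $m$. Put
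$$b:=\frac{(1+2\epsilon)\vartheta}{1-\epsilon},\qquad\epsilon':=\frac{\epsilon}{C_\delta},\qquad J:=\lceil1/\epsilon'\rceil,\qquad D_0:=1.$$

Given $D_j$, use (10) and (15) to choose $\Lambda_j$ so large that the blocks $B_{D_j}(z)$ of all squares $z$ that are not $\Lambda_j$-regular contribute at most $\epsilon\lambda^{2-q}$ to the error. Let $D_{j+1}$ be the integer supplied by Lemma 4 for $D_j,\Lambda_j,\delta,b,\epsilon'$. The numbers $D_0<\dots<D_J$ do not depend on $m$ or $F$.

The largest size of a $D_j$-separated subset of $\mathcal B$ is nonincreasing in $j$. For some $j<J$, it therefore drops by at most $\#\mathcal B/J$ from $j$ to $j+1$. Let $Z$ be a largest $D_{j+1}$-separated subset, and extend it to a maximal $D_j$-separated subset $Z'$. Then
$$\#(Z'\setminus Z)\le\epsilon\lambda^{-q},\qquad\mathcal B\subset\bigcup_{z\in Z'}B_{D_j}(z).\tag{19}$$
Once $n\ge D_J$, every unmarked square of $\mathcal B$ lies in the block of a tested but unselected $z\in Z'$. We have already accounted for the irregular $z$.

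Consider the tested $z\in Z'$ with $\tau_z>(1+\epsilon)\vartheta\log M$. Put $k_0:=\lceil\lambda^{-q}/m\rceil$, so that $t_{k_0}=(\vartheta+o(1))\log M$. Lemma 3 gives $P(T_z<t_{k_0})\le C^n/m$.

Fewer than $k_0$ squares with $T_z\ge t_{k_0}$ remain unselected, because all are selected if there are at least $k_0$ of them. The expected number of unselected squares of the present kind is thus at most $k_0+C^n\#\mathcal B/m=o(\lambda^{-q})$. By (15), their blocks $B_{D_j}(z)$ contribute $o(\lambda^{2-q})$.

By (17), the remaining regular squares satisfy the hypotheses of Lemma 4 for large $m$. Apply the lemma to those in $Z$ as one family, using the second entry of the minimum and (16). Apply it to each of those in $Z'\setminus Z$ as a family of one square, using the first entry and (19). Their blocks contribute at most
$$\big(\gamma b^\vartheta R^q+2\sigma_*^2b\epsilon+\epsilon\big)\lambda^{2-q}.$$

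Adding all contributions gives
$$\sup_{F\in\mathcal F}E\|F-\tilde f\|^2\le\big(\gamma b^\vartheta R^q+(3+2\sigma_*^2b)\epsilon+o(1)\big)\lambda^{2-q}.$$
The estimator does not depend on $\epsilon$. Letting $\epsilon\to0$ proves (4).

## 6. A Lower Bound for All Methods

Fix $0<\eta<1$ and a pair $u,\phi$ admissible in (2). Put $\mathcal K:=\int K(u+\phi,u)$. Constants in this section may depend on these choices. Choose $r=r_m$ with
$$Mr^2\mathcal K\sim(1-\eta)\vartheta\log M.\tag{20}$$
In cases (G) and (V) we do this for all $m$. In case (H) we need $r$ to be a power of two. For each large integer $d$, we then let $m$ be the integer nearest to $4^d\mathcal K/((1-\eta)\vartheta\log4)$, and take $r=2^{d-m}$. This is the only reason for the upper limit in (3).

Let $N:=\lfloor R^qr^{-q}/(\mathcal E(\phi)+\eta)\rfloor$, and choose the integer $a$ with $4^{a-1}<N\le4^a$. Take $N$ distinct dyadic squares $Q_i\subset I$ of side $2^{-a}$. Fix a large $\rho$ with $\operatorname{supp}\phi\subset[-\rho/4,\rho/4]^2$, and divide each $Q_i$ into dyadic *slots* with side in $[\rho r,2\rho r)$. Slots are unions of pixels. Their number $L$ in each $Q_i$ satisfies $\log L\sim\vartheta\log M$.

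Independently in each $Q_i$, choose one slot uniformly, and let $x_i$ be its center. Set
$$F(x):=u+\sum_{i=1}^N\phi\big((x-x_i)/r\big).$$
Then $0\le F\le1$. We check that $\mathcal E(F)\le Nr^q(\mathcal E(\phi)+\eta)\le R^q$ when first $\rho$ and then $m$ are large.

In case (V), $\mathcal E(F)=Nr\mathcal E(\phi)$. In case (G), pairs of points in a common $Q_i$ contribute at most $Nr^q\mathcal E(\phi)$. Other pairs contribute at most $CNr^2(\rho r)^{q-2}=CNr^q\rho^{q-2}$.

In case (H), squares smaller than a slot contribute at most $Nr^q\mathcal E(\phi)$. The other squares inside the $Q_i$ contribute at most $CN(r/\rho)^q$, by a geometric sum. A square larger than the $Q_i$ has $|c_Q|\le C\ell(Q)4^ar^2$. All such squares together contribute at most $C4^ar^q(2^ar)^q=o(Nr^q)$. Thus $F\in\mathcal F$ in every case.

It remains to bound the Bayes error. Fix $Q_i$. Let $Y_l$ be the likelihood ratio, on slot $l$, of the image containing the spot to the constant image $u$. The posterior probability of slot $l$ is $Y_l/\sum_{l'}Y_{l'}$.

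Since $2^mr\to\infty$, the rescaled pixel averages of the spot converge to $\phi$ in $L_2$. On the true slot, $\log Y_l$ therefore has mean
$$(1+o(1))Mr^2\mathcal K=(1-\eta+o(1))\log L.$$
Its variance is $O(\log M)$ by (N2). Hence $Y_l\le L^{1-\eta/2}$ with probability tending to one.

On each other slot, a change of measure shows that $Y_l\mathbf 1\{Y_l\le L^{1-\eta/2}\}$ has mean $1-o(1)$ and variance at most $L^{1-\eta/2}$. These variables are independent. By Chebyshev's inequality, their sum exceeds $L/2$ with probability tending to one.

The posterior probability $\xi$ of the true slot thus tends to zero in probability. The posterior mean has squared error $(1-\xi)^2r^2\|\phi\|^2$ on that slot. Summing over the $Q_i$ and using (20) gives
$$\mathcal R_m\ge(1-o(1))Nr^2\|\phi\|^2\sim\frac{R^q\|\phi\|^2}{(\mathcal E(\phi)+\eta)\mathcal K^\vartheta}\Big(\frac{(1-\eta)\vartheta\log M}{M}\Big)^\vartheta.$$
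Let $\eta\to0$ and take the supremum over $u$ and $\phi$. Together with (4), this proves the Theorem. ∎

## 7. Examples

**Bounded variation.** In case (V), let $\phi$ be $v-u$ times the characteristic function of a disk. The quotient in (2) is then $|v-u|/(2\sqrt{\pi K(v,u)})$. The upper bound in (12) is therefore an equality, so $\gamma=\sigma_*/\sqrt{2\pi}$. This proves (5).

**Exponential families.** For a natural exponential family with variance function $V$ that satisfies (N1) and (N2),
$$K(v,u)=\int_u^v\frac{v-w}{V(w)}\,dw.$$
Thus $\sigma_*^2=\sigma_{\mathcal I}^2=\max_{[0,1]}V$, and (12) gives $\gamma=C_{\mathcal E}(2\max V)^\vartheta$. For Gaussian noise in case (H), this is the constant of Donoho and Johnstone. If $A_0+A_1\bar p_j$ is a Poisson count with mean $A_0+A_1p_j$, where $A_0,A_1>0$, then $\max V=(A_0+A_1)/A_1^2$.

**Laplace noise.** For additive noise with density $e^{-|y|/\zeta}/(2\zeta)$, the variance is $2\zeta^2$ and $\sigma_{\mathcal I}^2=\zeta^2$. With $w=|v-u|$,
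$$K(v,u)=\frac w\zeta-1+e^{-w/\zeta}=\frac{w^2}{\zeta^2}\int_0^1(1-t)e^{-tw/\zeta}\,dt.$$
The quotient $K/w^2$ is strictly decreasing, so the effective variance in (5) is
$$\sigma_*^2=\frac{1}{2(\zeta^{-1}-1+e^{-1/\zeta})}.$$
It always exceeds the inverse Fisher information. As $\zeta\to\infty$, it is asymptotic to half the variance. As $\zeta\to0$, it is asymptotic to $\zeta/2$, which is of larger order than the variance.

In case (H), take $u=1/2$ and let $\phi$ be half of a Haar function of the unit square. This gives
$$\gamma\ge\big(4K(1,\tfrac12)\big)^{-\vartheta}>\max(\zeta/2,\,2\zeta^2)^\vartheta.$$
The Fisher information therefore predicts too small a constant for every $\zeta$. For small $\zeta$, no estimator satisfies (1) throughout $\mathcal F$ for all large $M$ with $\sigma_0^2$ equal to the true variance.

## Appendix I

This appendix contains the proof of Lemma 3. Fix a tested square, and write $T$, $\tau$, and $W$ for its statistics and window. Put
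$$\Delta:=\sum_SM|S|\,\mathrm{KL}(\hat\Pi_S,\bar\Pi_S).$$

Let $i$ run over the pairs consisting of a cell and an atom of positive probability. There are $d\le C^n$ of them. Let $N_i$ be the corresponding counts and $\mu_i$ their means. Then
$$\Delta=\sum_i\Psi(N_i,\mu_i),\qquad\Psi(x,y):=x\log(x/y)-x+y\ge0.$$
Independence of the pixels and $1+x\le e^x$ give, for all real $g_i$,
$$E\exp\sum_ig_iN_i\le\exp\sum_i\mu_i(e^{g_i}-1).$$

Prescribe integers $r_i\ge0$ and, for each $i$, the side of $\mu_i$ on which $N_i$ lies. Consider the event that these sides are correct and that $\Psi(N_i,\mu_i)\ge r_i$ for all $i$. If it is nonempty, let $x_i$ solve $\Psi(x_i,\mu_i)=r_i$ on the prescribed side. Markov's inequality with $g_i=\log(x_i/\mu_i)$, taken as a limit when $x_i=0$, bounds its probability by $e^{-\sum r_i}$.

If $\Delta\ge t\ge d$, one of these events occurs with $\sum r_i=\lceil t-d\rceil$. Hence, for all $t\ge0$,
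$$P(\Delta\ge t)\le(2e(t+1))^de^{-t}.\tag{21}$$

Replacing $\hat\Pi_W^+$ by $\bar\Pi_W^+$ in (13) can only increase $T$. Moreover,
$$\mathrm{KL}(\hat\Pi_S^+,\bar\Pi_W^+)=\mathrm{KL}(\hat\Pi_S^+,\bar\Pi_S^+)+\mathrm{KL}(\bar\Pi_S^+,\bar\Pi_W^+)+\Big\langle\hat\Pi_S^+-\bar\Pi_S^+,\log\frac{\bar\Pi_S^+}{\bar\Pi_W^+}\Big\rangle.$$
The first term is at most $\mathrm{KL}(\hat\Pi_S,\bar\Pi_S)$ by convexity. The logarithms are bounded in absolute value by $\beta^{-1}\|\bar\Pi_S^+-\bar\Pi_W^+\|_1$. Pinsker's inequality and Cauchy–Schwarz give
$$T\le\Delta+\tau+2\beta^{-1}\sqrt{\Delta\tau}\le(1+1/n)\Delta+2n\beta^{-2}\tau.$$

For a quiet square, the last term is at most $n^{-2}\log M\le n^{-1}\log(M/k)$. So $T\ge t_k$ implies $\Delta\ge(1+1/n)\log(M/k)$. By (21), this has probability at most
$$\frac kM\exp\big(Cd\log m-n^{-2}\log M\big).$$
Since $d=m^{o(1)}$, the first assertion follows.

For the second, put $T':=\sum_SM|S|\langle\hat\Pi_S^+,\log(\bar\Pi_S^+/\bar\Pi_W^+)\rangle$. By joint convexity,
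$$T-T'=\sum_SM|S|\,\mathrm{KL}(\hat\Pi_S^+,\bar\Pi_S^+)-M|W|\,\mathrm{KL}(\hat\Pi_W^+,\bar\Pi_W^+)\ge0.$$
The variable $T'$ is a sum of independent terms with mean $\tau$. The bound on the logarithms gives $\operatorname{Var}T'\le2\beta^{-2}\tau$. Chebyshev's inequality finishes the proof. ∎

## Appendix II

We prove Lemma 4 by contradiction. All probability vectors here are on $\mathcal A_{n_0}$, with null atoms omitted. By (11) and the choice of $n_0$, there is $c>0$ such that
$$c|v-u|\le\|\Pi_v-\Pi_u\|_1\le C|v-u|.$$

Suppose that (18) fails for $D'=i$, for every large $i$. Denote the corresponding image, pixel image, square, window, and value of $\lambda$ by $F_i,f_i,z_i,W_i,\lambda_i$. Put $h_i:=\lambda_i/\ell(z_i)\le1/\delta$, and choose $u_i\in[0,1]$ to minimize $\|\Pi_{u_i}-\bar\Pi_{W_i}\|_1$.

Translate and dilate so that $z_i$ is the unit square. The windows now exhaust the plane. Define
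$$\phi_i:=\frac{F_i-u_i}{h_i},\quad\phi_i^\circ:=\frac{f_i-u_i}{h_i},\quad g_i:=\frac{\Pi_{f_i}-\bar\Pi_{W_i}}{h_i},\quad w_i:=\frac{\Pi_{u_i}-\bar\Pi_{W_i}}{h_i}.$$
Let $\bar g_i$ be obtained by averaging $g_i$ over the cells, which have side $2^{-i}$. The hypothesis on $\tau^{D'}$ becomes
$$\int_{W_i}h_i^{-2}\,\mathrm{KL}(\bar\Pi_{W_i}+h_i\bar g_i,\bar\Pi_{W_i})\,dx\le(1-\epsilon)b.\tag{22}$$
In particular, $\int_{W_i}\|\bar g_i\|_1^2\le2b$.

**A limiting spot.** On each fixed dyadic square $Q$ of side one, regularity and (8) give
$$\int_Q|\phi_i-E_r\phi_i|\le C_Q2^{-\nu r},\qquad r\ge0.\tag{23}$$
Pixels have side at most $2^{-i}$, so $\phi_i-\phi_i^\circ\to0$ in $L_1(Q)$.

The function $g_i$ is a uniformly Lipschitz function of $\phi_i^\circ$. Its mean oscillation on $Q$ is therefore bounded by (23), and its mean is bounded by (22). Thus $g_i$ is bounded in $L_1(Q)$. The choice of $u_i$ gives the pointwise bounds
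$$\|w_i\|_1\le\|g_i\|_1,\qquad c|\phi_i^\circ|\le\|g_i-w_i\|_1\le2\|g_i\|_1.\tag{24}$$
So $w_i$ is bounded and $\phi_i$ is bounded in $L_1(Q)$. By (23), the sequence $\phi_i$ is precompact there.

Pass to a subsequence along which $\phi_i$ and $\phi_i^\circ$ converge to a function $\phi$, locally in $L_1$ and almost everywhere. We may also assume that
$$u_i\to u,\qquad h_i\to h,\qquad w_i\to w,\qquad\lambda_i^{-q}e_{z_i}\to e_*\in[0,\infty].$$
Then $g_i$ and $\bar g_i$ converge locally in $L_1$, and along a further subsequence almost everywhere, to
$$g:=w+\phi\int_0^1\Pi'_{u+th\phi}\,dt.$$

By Fatou's lemma, $g\in L_2(\mathbb R^2)$. By (24), $\|w\|_1\le\|g\|_1$ almost everywhere, so $w=0$. Formula (11) now shows that the integrand in (22) converges to $\kappa_{n_0}(u+h\phi,u)\phi^2$, whether or not $h=0$. Hence
$$0\le u+h\phi\le1,\qquad\int_{\mathbb R^2}\kappa(u+h\phi,u)\phi^2\le b.\tag{25}$$
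In particular, $\|\phi\|^2\le2\sigma_*^2b$.

**The energy of the limit.** We claim that there are compactly supported functions $\chi_a:\mathbb R^2\to[0,1]$, tending pointwise to $1$, and translates $\phi^{(a)}$ of $\chi_a\phi$, such that
$$\limsup_{a\to\infty}\mathcal E(\phi^{(a)})\le e_*.\tag{26}$$
We may assume that $e_*<\infty$.

In case (H), the rescaled grid of side $2^a$ has finitely many possible positions. After a diagonal extraction, each of these grids is eventually independent of $i$. By Fatou's lemma, the Haar coefficients of $\phi$ in the limiting grids satisfy $\sum|c_{Q,\psi}|^q\le e_*$.

Take a vertex of the grid of side $2^a$ nearest the origin. Let $\chi_a$ be the characteristic function of the four squares $Q$ of that grid that meet there, and translate this vertex to the origin. The nonzero coefficients of $\phi^{(a)}$ at sides up to $2^a$ are among those just counted. The others contribute at most $C\sum_Q|2^{-a}\int_Q\phi|^q$. This tends to zero, as one sees by approximating $\phi$ in $L_2$ by integrable functions.

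In the other two cases, take $\chi_a(x):=\chi(x/a)$, where $\chi$ is a smooth cutoff equal to $1$ on the unit disk.

In case (G), Fatou's lemma gives $\mathcal E(\phi)\le e_*$. By Minkowski's inequality,
$$\mathcal E(\chi_a\phi)^{1/q}\le\mathcal E(\phi)^{1/q}+\Big(\int|\phi(x)|^qa^{q-2}\Gamma(x/a)\,dx\Big)^{1/q},$$
where $\Gamma(x):=\int|\chi(x)-\chi(y)|^q|x-y|^{q-4}\,dy$. Since $1<q<2$, the function $\Gamma$ is bounded and is $O(|x|^{q-4})$ at infinity. The functions $a^{q-2}\Gamma(\cdot/a)$ are thus bounded in $L_{2/(2-q)}$ and tend uniformly to zero. Since $|\phi|^q$ lies in the dual space $L_{2/q}$, the last integral tends to zero.

In case (V), rescale grey levels as in the definition of $\phi_i$. The interval $U_{z_i}$ then has half-length $i$ and a bounded center. At each larger side, only boundedly many members of the separated family have windows meeting $W_i$, because their windows are disjoint and larger than $W_i$. Their sides exceed $4^i$, so the part removed from $U_{z_i}$ has measure at most $Ci4^{-i}$. Almost every level $t$ therefore belongs to $U'_{z_i}$ for all large $i$.

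Along a subsequence, the sets $\{\phi_i>t\}$ also converge locally in measure to $\{\phi>t\}$ for almost every $t$. Lower semicontinuity of the perimeter, Fatou's lemma, and the coarea formula give $\mathcal E(\phi)\le e_*$. Finally,
$$\mathcal E(\chi_a\phi)\le\mathcal E(\phi)+\|\nabla\chi\|\,\|\phi\|_{L_2(|x|\ge a)}.$$
This proves (26) in all cases.

**Conclusion.** For every $a$,
$$\|\phi^{(a)}\|^2\le\gamma\,\mathcal E(\phi^{(a)})\Big(\int\kappa(u+h\phi^{(a)},u)\,(\phi^{(a)})^2\Big)^\vartheta.$$
If $h>0$, this is (2) applied to $h\phi^{(a)}$. If $h=0$, it follows from the lower bound in (12). Let $a\to\infty$. Dominated convergence, (25), and (26) give
$$\|\phi\|^2\le\min\big(2\sigma_*^2b,\ \gamma b^\vartheta e_*\big).$$

The rescaled Haar functions of $B_D(z_i)$ are bounded in number, uniformly bounded, and supported in a fixed disk. Local $L_1$ convergence and Bessel's inequality therefore give, for the coefficients of the original images,
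$$\limsup_i\ \lambda_i^{-2}\sum_{Q\in B_D(z_i)}|c_Q|^2\le\|\phi\|^2.$$
So (18) holds for large $i$ along the subsequence, a contradiction. ∎

## References

[1] F. Abramovich, Y. Benjamini, D. Donoho, and I. Johnstone, *Adapting to unknown sparsity by controlling the false discovery rate*, Ann. Statist., 34 (2006), pp. 584–653.

[2] E. Arias-Castro, R. Castro, E. Tánczos, and M. Wang, *Distribution-free detection of structured anomalies: permutation and rank-based scans*, J. Amer. Statist. Assoc., 113 (2018), pp. 789–801.

[3] R. Averkamp and C. Houdré, *Wavelet thresholding for nonnecessarily Gaussian noise: functionality*, Ann. Statist., 33 (2005), pp. 2164–2193.

[4] L. Brown, T. Cai, and H. Zhou, *Nonparametric regression in exponential families*, Ann. Statist., 38 (2010), pp. 2005–2046.

[5] O. Catoni, *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. H. Poincaré Probab. Statist., 48 (2012), pp. 1148–1185.

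[6] A. Chambolle, R. DeVore, N.-Y. Lee, and B. Lucier, *Nonlinear wavelet image processing: variational problems, compression, and noise removal through wavelet shrinkage*, IEEE Trans. Image Processing, 7 (1998), pp. 319–335. Section numbers refer to the extended version.

[7] A. Cohen, R. DeVore, G. Kerkyacharian, and D. Picard, *Maximal spaces with given rate of convergence for thresholding algorithms*, Appl. Comput. Harmon. Anal., 11 (2001), pp. 167–191.

[8] A. Cohen, R. DeVore, P. Petrushev, and H. Xu, *Nonlinear approximation and the space $BV(\mathbb R^2)$*, Amer. J. Math., 121 (1999), pp. 587–628.

[9] D. Donoho and I. Johnstone, *Minimax risk over $\ell_p$-balls for $\ell_q$-error*, Probab. Theory Related Fields, 99 (1994), pp. 277–303.

[10] D. Donoho and I. Johnstone, *Neo-classical minimax problems, thresholding and adaptive function estimation*, Bernoulli, 2 (1996), pp. 39–62.

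[11] I. Grama and M. Nussbaum, *Asymptotic equivalence for nonparametric regression*, Math. Methods Statist., 11 (2002), pp. 1–36.

[12] P. Hall, G. Kerkyacharian, and D. Picard, *Block threshold rules for curve estimation using kernel and wavelet methods*, Ann. Statist., 26 (1998), pp. 922–942.

[13] W. Hoeffding, *Asymptotically optimal tests for multinomial distributions*, Ann. Math. Statist., 36 (1965), pp. 369–401.

[14] S. Jaffard, *Analysis of the lack of compactness in the critical Sobolev embeddings*, J. Funct. Anal., 161 (1999), pp. 384–396.

[15] Z. Kabluchko and Y. Wang, *Limiting distribution for the maximal standardized increment of a random walk*, Stochastic Process. Appl., 124 (2014), pp. 2824–2867.

[16] M. Ledoux, *On improved Sobolev embedding theorems*, Math. Res. Lett., 10 (2003), pp. 659–669.

[17] Y. Li and M. Neykov, *Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions*, arXiv:2611.17744, 2026.

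[18] P.-L. Lions, *The concentration-compactness principle in the calculus of variations. The limit case, part 1*, Rev. Mat. Iberoamericana, 1 (1985), pp. 145–201.
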